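# Accelerated distributed optimisation over designed time-varying directed networks: the optimal cost up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group of $m$ agents minimises the average of smooth and strongly convex local functions with condition number $\kappa\ge 2$. In each round the algorithm chooses a directed network and a set of agents that evaluate gradients, and it pays according to an arbitrary time-invariant price list. Elapsed time, energy, degree limits and interference constraints are special cases. For every such list, the optimal expected cost per digit of accuracy is shown to be $C_*+\Phi\sqrt\kappa$, up to a factor $O(\log^2m)$ in either direction. Here $C_*$ is the cost of collecting one exact average, and $\Phi$ describes the cost of collecting one unbiased estimate of an average. The lower bound holds in high dimension for linear-span algorithms, even with adaptively chosen networks and messages of unlimited length. The upper bound is attained by a double-momentum method that is coordinated by one agent and runs over a random network. On a square grid with $\kappa\ge m$, one active link per round suffices to match, up to a factor $O(\log^2m)$, the best speed attainable with all links active. Every one-link sequence that is prescribed before the functions are chosen is slower in the worst case, by a factor of nearly $\sqrt m$.

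## 1 | INTRODUCTION

We study $m\ge2$ agents that jointly solve

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^m\pi_if_i(x),\tag{1}$$

where $\pi$ is a positive probability vector and only agent $i$ has access to $f_i$. The usual average corresponds to $\pi_i=1/m$. Such problems arise in learning and in sensor networks, where the scarce resource may be time, transmission energy or computation [2].

Gradient tracking gives linear convergence over time-varying directed networks [3, 4], and momentum can be added to it [5]. Hu et al. [1] combine heavy-ball and Nesterov momentum over such networks. They prove linear convergence, observe acceleration numerically and leave its analysis open. Rates of order $\sqrt\kappa$ are available for other methods over fixed undirected networks [7, 8], fixed directed networks [10] and classes of time-varying networks [9, 11]. The corresponding lower bounds [6, 7, 9] count rounds on networks that are handed to the algorithm.

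Often, however, the agents can decide which links to use, and time variation becomes a design tool. Sparse schedules are designed for particular methods in [12, 13], token methods reduce the number of transmissions [14, 15], and [16] allows free routing under bandwidth constraints. When communication is free and gradients have unit cost, the optimal randomised complexity of (1) is of order $m+\sqrt{m\kappa}$ per digit [17–19]. Upper bounds for more general sampling schemes are given in [20].

Both the momentum terms and the economical communication of [1] aim to make an accurate solution cheap. We ask how cheap it can be when the algorithm and the time-varying directed network are optimised together. To the best of our knowledge, this was not known even for the number of messages on a square grid. The contributions are as follows.

i. For every time-invariant price list, we determine the optimal cost of linear-span algorithms in high dimension, up to powers of $\log(2/\min_i\pi_i)$ (Theorem 1). The answer is $C_*+\Phi\sqrt\kappa$ per digit. The two constants are defined by a one-shot averaging problem that involves no optimisation.

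ii. The upper bound is attained by a method with two momentum terms at each of logarithmically many time scales. Its messages contain at most two vectors. Its network is random, but does not depend on the functions.

iii. The lower bound turns any obstruction to cheap averaging into a hard quadratic instance. The instance is hard for all network sequences simultaneously.

iv. With uniform weights, every prescribed sequence of networks needs $\Omega(m\sqrt\kappa)$ messages per digit (Theorem 2). Up to logarithms, the proposed method needs $m+\sqrt{mD\kappa}$ messages on any strongly connected digraph of diameter $D$, and $m+\sqrt{m\kappa}$ on a square grid (Section 4).

These results concern networks that the algorithm chooses. They do not give an accelerated rate for the iteration of [1] over an externally imposed sequence.

Section 2 introduces the model and the algorithm. Section 3 proves the two bounds, Section 4 evaluates them on particular networks, and Section 5 concludes. The longer proofs are collected in the appendices.

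## 2 | PRELIMINARIES AND ALGORITHM DEVELOPMENT

### 2.1 | Notations

Let $\mathcal V=\{1,\dots,m\}$ and $\pi(S)=\sum_{i\in S}\pi_i$. Put

$$M=1/\min_i\pi_i\ge m,\qquad \Lambda=\log_2(2M)\ge2 .$$

Norms are Euclidean, and $\otimes$ is the tensor product. For a unit vector $e$ and a subspace $W$, the *overlap* $\operatorname{ov}(e,W)$ is the squared norm of the orthogonal projection of $e$ onto $W$. For vectors $(v_i)_{i\in\mathcal V}$ we write $\bar v=\sum_i\pi_iv_i$. The symbols $O$, $\Omega$ and $\Theta$ hide only universal constants.

### 2.2 | Problem reformulation

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $\mu>0$ and $\kappa=L/\mu\ge2$.

Let $x^*$ solve (1) and put $F(x)=f(x)-f(x^*)$. A point $x$ is *$\varepsilon$-accurate* if $F(x)\le\varepsilon F(0)$.

A *round* is a pair $(U,\mathcal E)$, where $U\subseteq\mathcal V$ and $(\mathcal V,\mathcal E)$ is a directed network without self-loops. Each agent in $U$ first evaluates one gradient. One message is then sent along each link of $\mathcal E$. A *price list* assigns an arbitrary price in $[0,\infty]$ to each possible round; an infinite price forbids the round. A *schedule* is a finite sequence $(U_k,\mathcal E_k)$, $k=1,\dots,T$, and its price is the sum of the prices of its rounds.

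**Assumption 2.** Every agent evaluates a gradient in some round of finite price. The union of the networks in the rounds of finite price is strongly connected.

We use the customary linear-span model [7, 9].

**Definition 1.** In a *span algorithm*, each agent keeps a subspace of $\mathbb R^n$, initially $\{0\}$. In round $k$, each $i\in U_k$ adds to its subspace the gradient of $f_i$ at one point of that subspace. Each agent $j$ then simultaneously adds the subspaces of all $i$ with $(i,j)\in\mathcal E_k$. The output lies in the sum of all the subspaces. The rounds, query points, output and stopping time may be random and may depend on the functions in any way.

**Remark 1.** The weights allow for unequal smoothness constants. Suppose the objective is $\frac1m\sum_i\tilde f_i$, where $\tilde f_i$ is $\mu$-strongly convex and $L_i$-smooth with $L_i>\mu$. It takes the form (1) with

$$L=\frac1m\sum_iL_i,\qquad \pi_i=\frac{L_i-\mu}{m(L-\mu)},\qquad f_i=\frac\mu2\|\cdot\|^2+\frac{\tilde f_i-\frac\mu2\|\cdot\|^2}{m\pi_i}.$$

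This substitution is reversible and preserves Definition 1.

### 2.3 | The cost of averaging

Let $(i,k)$ denote agent $i$ at the start of round $k$, with $k=T+1$ marking the end of the schedule. For $k\le k'$, write $(i,k)\rightsquigarrow(j,k')$ if there are agents $i=i_k,\dots,i_{k'}=j$ such that, for each $s$, either $i_{s+1}=i_s$ or $(i_s,i_{s+1})\in\mathcal E_s$. Let $d(i,j)$ be the least price of a schedule with $(i,1)\rightsquigarrow(j,T+1)$. This satisfies the triangle inequality but need not be symmetric.

Fix a *root* $o\in\mathcal V$. A schedule *polls* agent $i$ if, for some $k$,

$$i\in U_k\quad\text{and}\quad(o,1)\rightsquigarrow(i,k)\rightsquigarrow(o,T+1).$$

Let $P_o(S)$ be the least price of a schedule that polls every agent in $S$. These least prices are finite by Assumption 2. They are attained because there are finitely many possible rounds.

A poll of $S$ lets the root obtain $\sum_{i\in S}w_i\nabla f_i(x)$ for any point $x$ that it holds. Indeed, $x$ is forwarded along the active links. Each pair $(i,k)\rightsquigarrow(o,T+1)$ with $k\le T$ passes its partial sum to one successor that also leads to $(o,T+1)$, and each agent in $S$ adds its term once. Thus a message contains at most two vectors.

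**Definition 2.** An *$\eta$-estimator* is a random vector $w\in\mathbb R^m$ with finitely many values such that

$$\mathbb Ew=\pi,\qquad \mathbb E\Big(\sum_i(w_i-\pi_i)a_i\Big)^2\le\eta^2\sum_i\pi_ia_i^2\quad\text{for all }a\in\mathbb R^m.\tag{2}$$

Let $C_o(\eta)$ be the infimum of $\mathbb EP_o(\operatorname{supp}w)$ over all $\eta$-estimators, so that $C_o(0)=P_o(\mathcal V)$. Define

$$\Phi_o=\sup_{0<\eta\le1}\eta\,C_o(\eta),\qquad \Phi=\min_o\Phi_o,\qquad C_*=\min_oC_o(0),\qquad \Psi=C_*+\Phi\sqrt\kappa.\tag{3}$$

Summing over coordinates shows that (2) also holds for vectors $a_i$. The constants $C_*$ and $\Phi$ depend only on the price list and on $\pi$.

### 2.4 | The Nesterov method

One form of Nesterov's method [21, 22], with step-size $\alpha$ and weight $\tau$, is

$$z_t=\tau x_{t-1}+(1-\tau)y_{t-1},\qquad x_t=x_{t-1}-\alpha\nabla f(z_t),\qquad y_t=\tau x_t+(1-\tau)y_{t-1}.$$

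With exact polls it costs $O(C_*\sqrt\kappa)$ per digit. Katyusha [18] uses a variance-reduced gradient and controls its noise by pulling the iterates towards one reference point. Nested variance reduction [23] estimates a gradient through a hierarchy of reference points. We combine these two ideas, and apply the pull to both $x_t$ and $y_t$ at every level of the hierarchy.

### 2.5 | Distributed algorithm development

The root stores the iterates. The algorithm runs in epochs: the first has input $0$, and each later one starts from the output of its predecessor. An epoch has input $x^{\rm in}$, levels $j=0,\dots,J$ and iterations $t=1,\dots,N$, where $2^J$ divides $N$. Set

$$\tau=\frac1{2\sqrt\kappa},\qquad \lambda_j=\frac{1-\tau}{2-2^{-J}}\,2^{-j},\qquad \omega_j=\frac\mu2\,2^{-j},\qquad \eta_j=\frac{2^{-j}}5 .$$

Then $\tau+\sum_j\lambda_j=1$ and $1/4\le2^j\lambda_j\le1$.

Split the iterations into consecutive *$j$-intervals* of length $2^j$. Let $\bar x_t^j$ and $\bar y_t^j$ be the averages of the $x$-iterates and the $y$-iterates over the $j$-interval preceding the one that contains $t$. On the first $j$-interval, both equal $x^{\rm in}$. The updates are

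$$z_t=\tau\bar x_t^0+\sum_{j=0}^J\lambda_j\bar y_t^j,\tag{4a}$$

$$g_t=\nabla f(u_t^J)+\sum_{j=0}^{J-1}\sum_iw_{t,i}^j\big(\nabla f_i(u_t^j)-\nabla f_i(u_t^{j+1})\big),\tag{4b}$$

$$x_t=\frac{\sum_{j=0}^J\omega_j\bar x_t^j-\tau g_t}{\sum_{j=0}^J\omega_j},\qquad y_t=\tau x_t+\sum_{j=0}^J\lambda_j\bar y_t^j.\tag{4c}$$

Here $u_t^0=z_t$ and $u_t^j=\bar y_t^j$ for $j\ge1$. The vector $w_t^j$ is an $\eta_j$-estimator, drawn independently at the start of each $j$-interval and kept throughout it. The output is $x^{\rm out}=N^{-1}\sum_ty_t$.

The $j$-th difference in (4b) is constant on each $j$-interval, so it needs two polls of $\operatorname{supp}w_t^j$ per interval. The first term needs one exact poll per $J$-interval. Concatenating these polls produces a random time-varying directed network. It is independent of the functions, so the agents can generate it from a common random seed.

## 3 | CONVERGENCE ANALYSIS

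Lemmas 1 and 2 give the upper bound. For the lower bound, Lemmas 3 and 4 build a quadratic problem that can be solved only by completing a certain averaging task many times in succession. Lemmas 5–7 extract an expensive task from the definition of $\Phi$.

### 3.1 | Auxiliary relations

**Lemma 1.** *Suppose that Assumption 2 holds. For every root $o$, the function $P_o$ is monotone and subadditive, and*

$$d(i,j)\le2C_*,\qquad C_o(0)\le3C_*,\qquad C_o(0)\le3M\Phi_o .$$

*If $I_1,I_2,\dots$ are independent agents with law $\pi$, then*

$$\Phi_o\le\sup_{b\ge1}\sqrt{2/b}\;\mathbb EP_o(\{I_1,\dots,I_b\}).\tag{5}$$

**Proof.** Monotonicity is immediate, and concatenation gives subadditivity. A cheapest exact poll connects every agent to its root, and its root to every agent. Repeating it two or three times gives the first two inequalities.

For $\eta=1/(\sqrt2M)$, (2) gives $\Pr(w_i=0)\le\eta^2/\pi_i\le1/(2m)$. Hence $w$ has full support with probability at least $1/2$, and $C_o(\eta)\ge C_o(0)/2$. This gives the third inequality.

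Finally, for $\eta\le1$ the empirical distribution of $b=\lceil\eta^{-2}\rceil\le2\eta^{-2}$ samples is an $\eta$-estimator. This proves (5). ∎

**Lemma 2.** *Suppose that Assumption 1 holds. If $N\ge6(J+1)\sqrt\kappa$, then one epoch of (4) satisfies $\mathbb EF(x^{\rm out})\le F(x^{\rm in})/2$.*

**Proof.** See Appendix A.

**Definition 3.** A *test* is a family $v=(v_i)_{i\in\mathcal V}$ in a finite-dimensional Euclidean space such that

$$\sum_i\pi_i\|v_i\|^2\le1,\qquad\max_i\|v_i\|\le\sqrt\kappa,\qquad\bar v\ne0 .$$

Its *strength* is $\|\bar v\|\le1$, and its *direction* is $\bar v/\|\bar v\|$.

For example, the indicator of a nonempty set $A$ is a scalar test of strength $\pi(A)$.

A *chain* of length $l$ in a schedule is a sequence $(i_1,k_1)\rightsquigarrow\cdots\rightsquigarrow(i_l,k_l)$ with $k_1<\dots<k_l$ and $i_s\in U_{k_s}$ for all $s$. Given tests $v^1,v^2,\dots$ with directions $e_1,e_2,\dots$, define

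$$E_l=e_1\otimes\dots\otimes e_l,\qquad W_l=\operatorname{span}\{v^1_{i_1}\otimes\dots\otimes v^l_{i_l}\},$$

where the span is over all chains of length $l$ in the schedule. Also put

$$\theta(\sigma)=\ln\Big(1+\frac{25}{\sigma\sqrt\kappa}\Big)\le\frac{25}{\sigma\sqrt\kappa}.$$

**Lemma 3.** *Let $\kappa\ge2$ and $0<\varepsilon<1/3$, and let $v^1,v^2,\dots$ be tests of strength at least $\sigma>0$. There are quadratic functions satisfying Assumption 1 with the following property. Whenever a run of a span algorithm has an $\varepsilon$-accurate output and its schedule satisfies $\operatorname{ov}(E_l,W_l)\le1/2$, we have*

$$l\ge\frac1{2\theta(\sigma)}\ln\frac1{3\varepsilon}.$$

**Proof.** See Appendix B.

A *block* is a sequence of $B\ge2$ tests, and its strength is the least of their strengths. The block is *$c$-resistant* if $\operatorname{ov}(E_B,W_B)\le1/2$ for every schedule of price at most $c$. The next lemma shows that the costs of repeated blocks add up.

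**Lemma 4.** *Let $\kappa\ge2$, $0<\varepsilon<1/3$ and $c>0$. Suppose that there is a $c$-resistant block of length $B$ and strength at least $\sigma>0$. Then there are quadratic functions satisfying Assumption 1 on which every run of a span algorithm with an $\varepsilon$-accurate output has price at least*

$$\frac c{8B\theta(\sigma)}\ln\frac1{3\varepsilon}-\frac c4 .$$

**Proof.** See Appendix C.

A general algorithm need not use a root. The next lemma supplies one. Let $d(A,A')=\min_{i\in A,\,j\in A'}d(i,j)$, and define

$$r=\max\{d(A,A'):\pi(A)\ge\tfrac18,\ \pi(A')\ge\tfrac18\},\qquad R=2\Lambda r .$$

**Lemma 5.** *Suppose that Assumption 2 holds. There is a set $\mathcal K\subseteq\mathcal V$ such that $\pi(\mathcal K)\ge3/4$ and $d(i,j)\le R$ for all $i,j\in\mathcal K$.*

**Proof.** See Appendix D.

For a root $o$, call a family $(v_i)$ *$(c,\sigma)$-separated* if $\sum_i\pi_i\|v_i\|^2\le1$ and

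$$\operatorname{dist}\big(\bar v,\operatorname{span}\{v_i:i\in S\}\big)\ge\sigma\quad\text{whenever }P_o(S)\le c.\tag{6}$$

If $\sigma>0$, this forces $c<C_o(0)$.

**Lemma 6.** *Suppose that Assumption 2 holds. Let $o\in\mathcal K$, $0<\sigma\le1/2$ and $c>4R$. If there is a $(c,\sigma)$-separated test, then there is a $(c/2)$-resistant block of length at most $4\Lambda$ and strength at least $\sigma$.*

**Proof.** See Appendix E.

**Lemma 7.** *Suppose that Assumption 2 holds and $\Phi_o>0$. There is a $(c,\sigma)$-separated family with $0<\sigma\le1$ and $c\sigma=\Phi_o/100$.*

**Proof.** See Appendix F.

### 3.2 | Main results

**Theorem 1.** *There is a universal constant $K$ with the following property. Suppose that Assumptions 1 and 2 hold, let $\Psi=C_*+\Phi\sqrt\kappa$ be given by (3), and let $0<\varepsilon<1/3$.*

*(i) The root, the estimators, $J$ and $N$ can be chosen from $\pi$, $\kappa$ and the price list so that, in every dimension, algorithm (4) delivers to all agents a point $\hat x$ with $\mathbb EF(\hat x)\le\varepsilon F(0)$ at expected price at most*

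$$K\Lambda^2\,\Psi\ln\frac1\varepsilon .$$

*(ii) In some finite dimension there are quadratic functions satisfying Assumption 1 on which every run of a span algorithm with an $\varepsilon$-accurate output has price at least*

$$\frac{\Psi}{K\Lambda^2}\ln\frac1{3\varepsilon}-C_* .$$

**Proof.** If $C_*=0$, then exact polls are free and $\Psi=0$. Part (i) holds with $J=0$, and part (ii) is trivial. Assume that $C_*>0$.

(i) Choose $o$ with $\Phi_o=\Phi$, and put $\varphi=\Psi/\sqrt\kappa>\Phi$. Let $J\ge0$ be the least integer with $2^J\varphi\ge C_o(0)$. Lemma 1 gives $2^J\le6\min\{\sqrt\kappa,M\}$, so $J+1\le3\Lambda$. Let $N$ be the least multiple of $2^J$ that is at least $6(J+1)\sqrt\kappa$. Then $N\le12(J+1)\sqrt\kappa$.

By (3), there is an $\eta_j$-estimator whose expected polling price is at most $\varphi/\eta_j=5\cdot2^j\varphi$. Each level $j<J$ therefore costs at most $10N\varphi$ per epoch in expectation. The exact polls cost at most $N\varphi$. The expected price of an epoch is thus at most

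$$(10J+1)N\varphi\le120(J+1)^2\Psi .$$

By Lemma 2, $\lceil\log_2(1/\varepsilon)\rceil$ epochs suffice. One further exact poll distributes the output.

(ii) Consider all $c$-resistant blocks with $0<c\le4C_*$. Let $\Gamma$ be the supremum of $c/(B\theta(\sigma))$ over them, where $B$ is the length and $\sigma$ is the strength. Set $\Gamma=0$ if there is no such block. This supremum is finite. We show that

$$\Psi=O(\Lambda^2\Gamma).\tag{7}$$

If $r>0$, take sets $A,A'$ that attain it. A schedule of price at most $r/2$ has no chain from $A$ to $A'$. Their indicators therefore form an $(r/2)$-resistant block of length $2$ and strength at least $1/8$. Hence $r\sqrt\kappa\le800\Gamma$. In all cases,

$$R\le R\sqrt\kappa\le1600\Lambda\Gamma.\tag{8}$$

Fix $o\in\mathcal K$. By Lemma 6 and $C_o(0)\le3C_*$, every $(c,\sigma)$-separated test with $0<\sigma\le1/2$ satisfies

$$c\le4R+8\Lambda\Gamma\,\theta(\sigma).\tag{9}$$

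The standard basis of $\mathbb R^m$ is a $(c,1/M)$-separated test for every $0\le c<C_o(0)$, because a poll of that price misses some agent. Also $\theta(1/M)\le\ln(26M)\le2\Lambda$. Thus (8) and (9) give

$$C_o(0)=O(\Lambda^2\Gamma).\tag{10}$$

By Lemma 1, $\Phi_o>0$. Take the $(c,\sigma)$-separated family of Lemma 7. If $\sigma\sqrt\kappa<2$, then $c\sigma\sqrt\kappa\le2C_o(0)$.

Otherwise, replace by zero every $v_i$ with $\|v_i\|>\sqrt\kappa$. This does not enlarge any span in (6), and it moves $\bar v$ by at most

$$\sum_i\pi_i\|v_i\|^2/\sqrt\kappa\le\sigma/2 .$$

The result is a $(c,\sigma/2)$-separated test. By (9),

$$c\sigma\sqrt\kappa\le4R\sqrt\kappa+400\Lambda\Gamma .$$

In both cases, (8) and (10) yield $\Phi_o\sqrt\kappa=100c\sigma\sqrt\kappa=O(\Lambda^2\Gamma)$. Since $\Psi\le C_o(0)+\Phi_o\sqrt\kappa$, this proves (7).

In particular $\Gamma>0$. Apply Lemma 4 to a block with $c/(B\theta(\sigma))\ge\Gamma/2$ and $c\le4C_*$. The resulting lower bound is at least $(\Gamma/16)\ln(1/(3\varepsilon))-C_*$, and (ii) follows from (7). ∎

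**Remark 2.** Part (ii) holds for each individual run. If a randomised span algorithm guarantees $\mathbb EF(\hat x)\le\varepsilon F(0)/2$, its output is $\varepsilon$-accurate with probability at least $1/2$. Its expected price on the hard instance is then at least half the stated bound. Consequently, as $\varepsilon\to0$, the optimal worst-case expected price divided by $\ln(1/\varepsilon)$ lies between $\Omega(\Psi/\Lambda^2)$ and $O(\Lambda^2\Psi)$. The gap does not depend on $\kappa$ or on the prices.

We next consider networks prescribed in advance. These include fixed networks and the sequences considered in [1]. The argument adapts the lower bound of [19] for deterministic finite-sum methods.

**Theorem 2.** *Let $\pi_i=1/m$, $m\ge4$, $\kappa\ge2$ and $0<\varepsilon<1/3$. For every prescribed infinite sequence of rounds, there are quadratic functions satisfying Assumption 1, in some finite dimension, on which a span algorithm following that sequence needs at least*

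$$\frac{m\sqrt\kappa}{6400}\ln\frac1{3\varepsilon}-\frac m8$$

*messages to produce an $\varepsilon$-accurate point.*

**Proof.** Cut the sequence greedily into maximal segments, each of which has at most $m/4$ messages or consists of one round. As in Appendix C, a prefix with $\mathcal P$ messages meets $s\le8\mathcal P/m+1$ segments.

If segment $t$ has at most $m/4$ messages, then at least $m/2$ agents neither send nor receive in it. Choose two disjoint sets of these agents, each of size at least $m/8$. Let $v^{2t-1}$ and $v^{2t}$ be their indicators. Let all remaining tests be the indicator of $\mathcal V$.

In a chain with a nonzero tensor, entries $2t-1$ and $2t$ cannot both lie in segment $t$. By induction, entry $2t$ comes after segment $t$. Hence $W_{2s}=\{0\}$ for the prefix. Lemma 3 with $\sigma=1/8$ gives $2s\ge(\sqrt\kappa/400)\ln(1/(3\varepsilon))$, which proves the claim. ∎

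In Theorem 2 the functions are chosen after the network. In Theorem 1(i) the network is drawn independently of them. The next section shows that this difference can be worth a factor of nearly $\sqrt m$.

## 4 | APPLICATIONS

Throughout this section, Assumption 1 holds and $0<\varepsilon<1/3$. Upper bounds refer to expected resources and expected accuracy. Lower bounds refer to span algorithms on worst-case functions in high dimension.

### 4.1 | Transmission energy on an undirected physical network

Let the available links form a connected undirected graph. A message on a link has a given positive price, the same in both directions, and everything else is free. Let $\operatorname{st}(S)$ be the least total price of a tree containing $S$. With $I_1,I_2,\dots$ as in Lemma 1, define

$$\Sigma=\min_o\ \sup_{b\ge1}\ \frac{\mathbb E\operatorname{st}(\{o,I_1,\dots,I_b\})}{\sqrt b}.$$

**Corollary 1.** *For this price list, $\operatorname{st}(\mathcal V)\le C_*\le2\operatorname{st}(\mathcal V)$ and $\Omega(\Sigma/\log m)\le\Phi\le3\Sigma$. Hence the optimal energy per digit is $\operatorname{st}(\mathcal V)+\Sigma\sqrt\kappa$, up to powers of $\Lambda$.*

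**Proof.** We have $\operatorname{st}(S\cup\{o\})\le P_o(S)\le2\operatorname{st}(S\cup\{o\})$. With (5), this gives the bounds on $C_*$ and the upper bound on $\Phi$.

Let $w$ be any $b^{-1/2}$-estimator, and let $A\subseteq\mathcal V$. The second-moment inequality applied to $\sum_{i\in A}w_i$ gives

$$\Pr(\operatorname{supp}w\cap A\ne\emptyset)\ge\frac{b\pi(A)}{1+b\pi(A)}\ge\frac12\Pr(\{I_1,\dots,I_b\}\cap A\ne\emptyset).\tag{11}$$

By [26], every $m$-point metric embeds in a random weighted tree $\mathcal T$ so that no distance shrinks and each expected distance grows by a factor $O(\log m)$. Apply this to the shortest-path metric. Then, for all $S$,

$$\operatorname{st}(S)\le2\operatorname{st}_{\mathcal T}(S),\qquad \mathbb E\operatorname{st}_{\mathcal T}(S)\le O(\log m)\operatorname{st}(S).$$

An edge of $\mathcal T$ contributes to $\operatorname{st}_{\mathcal T}(S\cup\{o\})$ exactly when $S$ meets the side that does not contain $o$. Applying (11) to each edge gives

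$$\mathbb E\operatorname{st}(\{o,I_1,\dots,I_b\})\le4\,\mathbb E\operatorname{st}_{\mathcal T}(\operatorname{supp}w\cup\{o\})\le O(\log m)\,\mathbb EP_o(\operatorname{supp}w).$$

Take the infimum over $w$ and divide by $\sqrt b$. ∎

With unit prices and uniform weights, $\Sigma=\Theta(m)$ on a path and $\Sigma=\Theta(\sqrt m)$ on a complete graph. The square grid behaves like the complete graph, as the next proof shows.

### 4.2 | One active link on a square grid

**Corollary 2.** *Let $m=q^2$ agents with uniform weights form a $q\times q$ grid, where $q\ge4$ and $\kappa\ge m$.*

*(a) With at most one active link and one gradient evaluation per round in the whole network, $O(\sqrt{m\kappa}\,\log^2m\,\ln(1/\varepsilon))$ rounds suffice.*

*(b) With all links and all agents active in every round, $\Omega(\sqrt{m\kappa}\ln(1/(3\varepsilon)))-q$ rounds are necessary.*

*(c) With any prescribed sequence that has one active link per round, $\Omega(m\sqrt\kappa\ln(1/(3\varepsilon)))-m$ rounds are necessary.*

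**Proof.** Give every allowed round the price $1$.

For (a), consider the root and any $b$ agents. Take one full row and every $\lceil q/\sqrt b\rceil$-th column, starting with the first. Join each of the $b+1$ agents horizontally to the nearest selected column. This connected subgraph has at most $5q\sqrt b$ links. A traversal of a spanning tree of it is a poll. Hence (5) gives $\Phi=O(q)$. Also $C_*=O(m)$ and $m\le\sqrt{m\kappa}$. Theorem 1(i) proves (a).

Part (b) is the classical distance argument of [7]. The indicators of the first and last $\lceil q/4\rceil$ columns form a $(q/4)$-resistant block of strength at least $1/4$, and Lemma 4 applies.

Part (c) follows from Theorem 2. ∎

### 4.3 | Simultaneous bounds on a directed physical network

**Corollary 3.** *Let the available links form a strongly connected digraph of diameter $D$, and let $\pi_i=1/m$. Up to a common factor $O(\log^2m\,\ln(1/\varepsilon))$, algorithm (4) can be run with simultaneously*

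$$D\sqrt\kappa\ \text{rounds},\qquad m+\sqrt{mD\kappa}\ \text{messages},\qquad m+\sqrt{m\kappa}\ \text{gradient evaluations}.$$

**Proof.** Charge each round, message and evaluation the reciprocal of the corresponding displayed quantity. Shortest-path trees out of and into the root poll a set $S$ with at most $2D+1$ rounds, $2\min\{D|S|,m\}$ messages and $|S|$ evaluations. Moreover,

$$\min\{Db,m\}/\sqrt b\le\sqrt{Dm},\qquad\min\{b,m\}/\sqrt b\le\sqrt m .$$

By (5), $\Psi=O(1)$ for this price list. Theorem 1(i) then bounds all three expectations. ∎

For comparison, Nesterov's method along spanning trees, as in [7], uses order $D\sqrt\kappa$ rounds per digit, but order $m\sqrt\kappa$ messages and gradient evaluations.

## 5 | CONCLUSIONS AND FUTURE WORK

We determined, up to logarithmic factors, the cost of smooth strongly convex distributed optimisation by span algorithms that choose their time-varying directed network from a fixed price list. That cost is governed by the cost of estimating a single average. A double-momentum method with nested gradient estimates attains it. Random time variation can save a polynomial factor in messages over every prescribed network, whereas adapting the network to the functions can save at most a further polylogarithmic factor in the worst case.

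Three questions remain. The two bounds differ by a factor $O(\Lambda^4)$. The lower bound relies on the span restriction and on a very large dimension. Finally, the model does not cover prices or link availability that change outside the algorithm's control.

## APPENDIX A: PROOF OF LEMMA 2

Define

$$D_t^j=f(\bar y_t^j)-f(z_t)-\langle\nabla f(z_t),\bar y_t^j-z_t\rangle\ge0 .$$

The standard inequality for smooth convex functions [21, Theorem 2.1.5], applied to each $f_i$, gives

$$\sum_i\pi_i\|\nabla f_i(u_t^j)-\nabla f_i(z_t)\|^2\le2LD_t^j.\tag{A1}$$

For $j=0$ the left side is zero.

Write $g_t=\nabla f(z_t)+\sum_{j<J}\xi_t^j$, where

$$\xi_t^j=\sum_i(w_{t,i}^j-\pi_i)\big(\nabla f_i(u_t^j)-\nabla f_i(u_t^{j+1})\big).$$

The points $u_t^j$, $u_t^{j+1}$ and $\bar x_t^j$ are determined before $w_t^j$ is drawn. We condition on that history and apply (2), and then use the pointwise bound (A1). This gives

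$$\mathbb E\langle\xi_t^j,\bar x_t^j-x^*\rangle=0,\qquad\mathbb E\|\xi_t^j\|^2\le4L\eta_j^2\,\mathbb E(D_t^j+D_t^{j+1}).\tag{A2}$$

We have $y_t-z_t=\tau(x_t-\bar x_t^0)$ and $L\tau^2/2=\omega_0/4$. Apply smoothness at $z_t$, expand $y_t$ by (4c), and use convexity at $x^*$. This yields

$$F(y_t)\le\sum_j\lambda_j\big(F(\bar y_t^j)-D_t^j\big)+\tau\langle\nabla f(z_t),x_t-x^*\rangle+\frac{\omega_0}4\|x_t-\bar x_t^0\|^2.\tag{A3}$$

By (4c), $\tau g_t=\sum_j\omega_j(\bar x_t^j-x_t)$. Hence

$$\tau\langle g_t,x_t-x^*\rangle=\sum_j\frac{\omega_j}2\big(\|\bar x_t^j-x^*\|^2-\|x_t-x^*\|^2-\|x_t-\bar x_t^j\|^2\big).\tag{A4}$$

Since $\tau^2/\omega_j=2^j/(2L)$, Young's inequality and (A2) give

$$\begin{aligned}-\tau\,\mathbb E\langle\xi_t^j,x_t-x^*\rangle&=-\tau\,\mathbb E\langle\xi_t^j,x_t-\bar x_t^j\rangle\\&\le\frac{\omega_j}4\mathbb E\|x_t-\bar x_t^j\|^2+\frac2{25}2^{-j}\,\mathbb E(D_t^j+D_t^{j+1}).\end{aligned}\tag{A5}$$

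When (A5) is summed over $j<J$, the coefficient of $D_t^j$ is at most $\frac6{25}2^{-j}\le\lambda_j$. The positive multiples of $\|x_t-\bar x_t^j\|^2$ in (A3) and (A5) are absorbed by (A4). Therefore

$$\mathbb E\Big[F(y_t)+\sum_j\frac{\omega_j}2\|x_t-x^*\|^2\Big]\le\sum_j\mathbb E\Big[\lambda_jF(\bar y_t^j)+\frac{\omega_j}2\|\bar x_t^j-x^*\|^2\Big].\tag{A6}$$

Jensen's inequality on each $j$-interval gives

$$\sum_tF(\bar y_t^j)\le2^jF(x^{\rm in})+\sum_tF(y_t),$$

and the same inequality holds for $\|\cdot-x^*\|^2$ and the $x$-iterates. Summing (A6) over $t$, we obtain

$$\tau\sum_t\mathbb EF(y_t)\le(J+1)\Big(F(x^{\rm in})+\frac\mu4\|x^{\rm in}-x^*\|^2\Big)\le\frac32(J+1)F(x^{\rm in}).$$

Thus $\mathbb EF(x^{\rm out})\le3(J+1)\sqrt\kappa\,F(x^{\rm in})/N$. ∎

## APPENDIX B: PROOF OF LEMMA 3

The instance is a tensor version of the quadratic chain in [21], whose terms are split among agents in [6, 7].

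*Construction.* Scale each test down so that its strength is exactly $\sigma$. This changes neither $E_l$ nor $W_l$. Let $H_l$ be the space of $v^l$, and put $q_l=\sum_i\pi_i\|v_i^l\|^2\le1$. Set $\beta=L/24$ and $\phi=1/\sqrt\kappa$, so that $\beta\phi^2=\mu/24$. Define $\rho\in(0,1)$ and $\gamma$ by

$$\rho^{-1}-\rho=25\phi/\sigma,\qquad\gamma=\beta\phi\sigma/\rho .$$

Then $\ln(1/\rho)\le\theta(\sigma)$, and

$$\gamma(1-\rho^2)=\mu+\beta\phi^2=25\mu/24.\tag{B1}$$

Choose $h\ge1$ with $\rho^{2h+2}\le\varepsilon/2$. The variable is $x=(x_0,\dots,x_h)$, where $x_0\in X_0=\mathbb R$ and $x_l\in X_l=X_{l-1}\otimes H_l$. Put $E_0=1$.

Let $\hat v_i^l=v_i^l/\|v_i^l\|$, with $\hat v_i^l=0$ if $v_i^l=0$. Define linear maps $T_{il}:X_l\to X_{l-1}$ and scalars $b_{il}$ by

$$T_{il}(y\otimes u)=\langle\hat v_i^l,u\rangle y,\qquad b_{il}=\rho\langle\hat v_i^l,e_l\rangle+\phi\|v_i^l\| .$$

Then $\|T_{il}\|\le1$ and $|b_{il}|\le2$. Let $\nu_l=\beta\phi^2(1-q_{l+1})$ for $l<h$, and $\nu_h=\beta\phi^2+\gamma\rho^2$. These numbers lie in $[0,2\beta]$. Define

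$$f_i(x)=\sum_{l=0}^h\frac{\mu+\nu_l}2\|x_l\|^2+\frac\beta2\sum_{l=1}^h\|b_{il}x_{l-1}-T_{il}x_l\|^2-\gamma x_0.\tag{B2}$$

The eigenvalues of the Hessian lie between $\mu$ and $\mu+2\beta+10\beta=\mu+L/2\le L$. So Assumption 1 holds.

*The minimiser.* We claim that $x_l^*=\rho^lE_l$. At this point,

$$b_{il}x_{l-1}^*-T_{il}x_l^*=\rho^{l-1}\phi\|v_i^l\|E_{l-1}.$$

After averaging with the weights $\pi_i$, the $l$-th coupling term contributes

$$-\beta\phi\rho^{l-1}E_{l-1}\otimes\bar v^l=-\gamma x_l^*$$

to component $l$ of the gradient. It contributes

$$\beta\phi(\rho\sigma+\phi q_l)x_{l-1}^*=(\gamma\rho^2+\beta\phi^2q_l)x_{l-1}^*$$

to component $l-1$. The linear term contributes $-\gamma x_0^*$. By the choice of $\nu_l$, every component of $\nabla f(x^*)$ therefore equals $(\mu+\beta\phi^2-\gamma+\gamma\rho^2)x_l^*$. This vanishes by (B1). Consequently,

$$F(0)=\frac\gamma2=\frac{25\mu}{48(1-\rho^2)}.\tag{B3}$$

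*Reachable vectors.* For $l\ge1$, let $W_l(i,k)$ be the span of the tensors of those chains of length $l$ with $k_l<k$ and $(i_l,k_l)\rightsquigarrow(i,k)$. Put $W_0(i,k)=X_0$. We show by induction on $k$ that the subspace of agent $i$ at the start of round $k$ lies in $\bigoplus_lW_l(i,k)$.

Suppose that agent $i$ queries a point $x$ of this space. A prefix of a chain is a chain, so $T_{il}W_l(i,k)\subseteq W_{l-1}(i,k)$. Hence $r_l=b_{il}x_{l-1}-T_{il}x_l$ lies in $W_{l-1}(i,k)$. For $l\ge1$, component $l$ of $\nabla f_i(x)$ is a linear combination of $x_l$, $r_l\otimes\hat v_i^l$ and, if $l<h$, $r_{l+1}$. The vector $r_l\otimes\hat v_i^l$ is spanned by tensors of chains that end at $(i,k)$. All these vectors thus lie in $W_l(j,k+1)$ whenever $j=i$ or $(i,j)\in\mathcal E_k$. For such $j$ we also have $W_l(i,k)\subseteq W_l(j,k+1)$. This completes the induction. In particular, the output satisfies $\hat x_l\in W_l$ for $l\ge1$.

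*Accuracy.* Since $W_{l+1}\subseteq W_l\otimes H_{l+1}$, the overlap $\operatorname{ov}(E_l,W_l)$ is non-increasing in $l$. Suppose that it is at most $1/2$ at some $l\le h$. Strong convexity and (B3) give

$$\varepsilon\ge\frac{F(\hat x)}{F(0)}\ge\frac{\mu}{4F(0)}\sum_{s=l}^h\rho^{2s}=\frac{12}{25}\big(\rho^{2l}-\rho^{2h+2}\big).$$

Thus $\rho^{2l}\le3\varepsilon$. If $l>h$, the same inequality follows from the choice of $h$. Taking logarithms proves the lemma. ∎

## APPENDIX C: PROOF OF LEMMA 4

Repeat the block periodically and take the instance of Lemma 3. Consider a run with an $\varepsilon$-accurate output and finite price $\mathcal P$. Cut its schedule greedily into $s\ge1$ maximal segments, each of which has price at most $c$ or consists of one round. Any two consecutive segments have total price greater than $c$. Hence $s\le2\mathcal P/c+1$.

Let $H=H_1\otimes\dots\otimes H_B$. Let $Z_t\subseteq H$ be the span of the tensors of chains of length $B$ inside segment $t$. Then $\operatorname{ov}(E_B,Z_t)\le1/2$. For a segment of price at most $c$ this is resistance, and a single round has no chain of length $B\ge2$.

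Let $Y(a,t)$ be the span of the tensors of chains of length $aB$ inside the first $t$ segments. Use the conventions $Y(a,0)=\{0\}$ for $a\ge0$ and $Y(0,t)=\mathbb R$ for $t\ge1$. For $a,t\ge1$, either the last $B$ entries of such a chain all lie in segment $t$, or its first $(a-1)B+1$ entries lie in the first $t-1$ segments. Since $Y(a-1,t-1)\subseteq Y(a-1,t)$, it follows that

$$Y(a,t)\subseteq\big[Y(a-1,t-1)\otimes H\big]\oplus\big[\big(Y(a-1,t)\cap Y(a-1,t-1)^\perp\big)\otimes Z_t\big].$$

This sum is orthogonal. The overlaps $y(a,t)=\operatorname{ov}(E_B^{\otimes a},Y(a,t))$ therefore satisfy

$$y(a,t)\le\tfrac12\,y(a-1,t-1)+\tfrac12\,y(a-1,t).$$

By induction, $y(a,t)$ is at most the probability of fewer than $t$ heads in $a$ fair coin tosses. In particular, $y(2s-1,s)\le1/2$. Lemma 3 now gives

$$\Big(\frac{4\mathcal P}c+1\Big)B\ge(2s-1)B\ge\frac1{2\theta(\sigma)}\ln\frac1{3\varepsilon}.$$

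Rearranging proves the lemma. ∎

## APPENDIX D: PROOF OF LEMMA 5

We remove a maximal non-expanding set, a standard device in the study of expanders [25]. Let $\mathcal N(X)=\{j:d(X,\{j\})\le r\}$, with $\mathcal N(\emptyset)=\emptyset$. By the definition of $r$, if $\pi(X)\ge1/8$ then $\pi(\mathcal N(X))>7/8$.

Choose $X$ maximal under inclusion, subject to $\pi(X)\le1/4$ and $\pi(\mathcal N(X))\le2\pi(X)$. The preceding observation gives $\pi(X)<1/8$.

For $i\notin X$, put $Y_0=\{i\}$ and $Y_{s+1}=\mathcal N(Y_s)\setminus X$. If $\pi(Y_s)<1/8$, maximality gives

$$\pi(\mathcal N(X)\cup\mathcal N(Y_s))>2\pi(X)+2\pi(Y_s),$$

and hence $\pi(Y_{s+1})>2\pi(Y_s)$. Since $\pi(Y_0)\ge1/M$, we have $\pi(Y_s)\ge1/8$ for some $s\le\Lambda-1$. Thus agents of total weight at least $1/8$ lie within distance $(\Lambda-1)r$ from $i$.

Reversing all distances leaves $r$ unchanged. So there is also a set $X'$ with $\pi(X')<1/8$ such that each $j\notin X'$ lies within distance $(\Lambda-1)r$ from agents of total weight at least $1/8$.

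Put $\mathcal K=\mathcal V\setminus(X\cup X')$. For $i,j\in\mathcal K$, the distance from the first of these two sets of agents to the second is at most $r$. Therefore $d(i,j)\le(2\Lambda-1)r\le R$. ∎

## APPENDIX E: PROOF OF LEMMA 6

Let $v$ be the separated test and $e$ its direction. Taking $S=\emptyset$ in (6) gives $\|\bar v\|\ge\sigma$.

Suppose that $P_o(S)\le c$ and that $\alpha e+z_\perp\in\operatorname{span}\{v_i:i\in S\}$, where $z_\perp\perp e$ and $\alpha\ne0$. Multiplying this vector by $\|\bar v\|/\alpha$ and using (6) gives

$$\|z_\perp\|\ge|\alpha|\sigma/\|\bar v\| .$$

Now multiply the $e$-component of every $v_i$ by $\sigma/\|\bar v\|$, and call the result $v$ again. It is a test of strength $\sigma$ and direction $e$. By the last inequality,

$$\operatorname{ov}\big(e,\operatorname{span}\{v_i:i\in S\}\big)\le\tfrac12\quad\text{whenever }P_o(S)\le c.\tag{E1}$$

We use a second test to record where a chain starts and ends. Let $\delta_i$ be the standard basis of $\mathbb R^m$. Define $\psi_i=(1,\delta_i)/\sqrt2$ for $i\in\mathcal K$, and $\psi_i=0$ otherwise. Its strength is at least $3/(4\sqrt2)>1/2$.

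Put $a=\lceil2\Lambda+1\rceil$. Consider the block $(\psi,v,\dots,v,\psi)$ with $a$ copies of $v$. Its length is $B=a+2\le4\Lambda$, and its strength is $\sigma$.

Fix a schedule of price at most $c/2$. For $i,j\in\mathcal K$, let $S_{ij}$ consist of the agents $u$ for which there is a round $k$ with

$$u\in U_k\quad\text{and}\quad(i,1)\rightsquigarrow(u,k)\rightsquigarrow(j,T+1).$$

Precede the schedule by a cheapest connection from $o$ to $i$, and follow it by one from $j$ to $o$. This polls $S_{ij}$, so $P_o(S_{ij})\le c/2+2R\le c$. Hence (E1) applies to $V_{ij}=\operatorname{span}\{v_u:u\in S_{ij}\}$.

Grouping chains by their first and last agents, we can write any $z\in W_B$ as

$$z=\sum_{i,j\in\mathcal K}\psi_i\otimes z_{ij}\otimes\psi_j,\qquad z_{ij}\in V_{ij}^{\otimes a}.$$

Projecting the first and last factors onto their $\mathbb R^m$-components gives $\sum_{i,j}\|z_{ij}\|^2\le4\|z\|^2$. Overlaps multiply under tensor products, so

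$$|\langle E_B,z\rangle|\le2^{-a/2}\sum_{i,j}\|z_{ij}\|\le2m\,2^{-a/2}\|z\| .$$

Since $2^a\ge8M^2\ge8m^2$, we obtain $\operatorname{ov}(E_B,W_B)\le1/2$. ∎

## APPENDIX F: PROOF OF LEMMA 7

Put $\zeta=\Phi_o/100$. Suppose, for a contradiction, that there is no $(\zeta/\sigma,\sigma)$-separated family for any $\sigma\in(0,1]$.

*Biased estimates.* Fix $\sigma\in(0,1]$ and let $\Pi=\operatorname{diag}(\pi)$. Let $\mathcal C$ be the convex hull of the matrices $(w-\pi)(w-\pi)^{\mathsf T}$ with $P_o(\operatorname{supp}w)\le\zeta/\sigma$. We claim that $\mathcal C$ meets the open convex set $\{Z=Z^{\mathsf T}:Z\prec\sigma^2\Pi\}$.

Otherwise, a nonzero symmetric matrix $G$ separates the two sets. The functional $\operatorname{tr}(GZ)$ is bounded above on the second set, so $G\succeq0$. After normalising, we have

$$\operatorname{tr}(G\Pi)=1,\qquad(w-\pi)^{\mathsf T}G(w-\pi)\ge\sigma^2\quad\text{whenever }P_o(\operatorname{supp}w)\le\zeta/\sigma .$$

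Vectors with Gram matrix $G$ would form a $(\zeta/\sigma,\sigma)$-separated family. This proves the claim.

Consequently there is a random $w$ with finitely many values, each of polling price at most $\zeta/\sigma$, that satisfies the inequality in (2) with $\eta=\sigma$. It may be biased.

*Removing the bias.* We use the randomised telescoping sum of Rhee and Glynn [24]. Given $\eta\in(0,1]$, put $\sigma_l=2^{-l}\eta/21$ and $c_l=\zeta/\sigma_l$. Let $h\ge0$ be the first index with $c_h\ge C_o(0)$. Let $w^l$ be the random vector just constructed for $\sigma_l$ when $l<h$, and let $w^h=\pi$. Let $\chi_l$ be Bernoulli variables of mean $3^{-l}$, independent of these vectors. Define

$$w=w^0+\sum_{l=1}^h3^l\chi_l\,(w^l-w^{l-1}).$$

Then $\mathbb Ew=\pi$. By Minkowski's inequality, the inequality in (2) holds with the constant

$$\sigma_0+\sum_{l\ge1}3^{l/2}(\sigma_l+\sigma_{l-1})=\sigma_0\Big(1+3\sum_{l\ge1}(\sqrt3/2)^l\Big)<21\sigma_0=\eta .$$

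So $w$ is an $\eta$-estimator. By subadditivity,

$$\mathbb EP_o(\operatorname{supp}w)\le c_0+\sum_{l\ge1}3^{-l}(c_l+c_{l-1})=4c_0=84\zeta/\eta .$$

This holds for every $\eta\in(0,1]$. Hence $\Phi_o\le84\zeta<\Phi_o$, a contradiction. ∎
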